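\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Converse of a Prox-Regularity Theorem by Poliquin and Rockafellar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
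\maketitle

\begin{abstract}\noindent
Prox-regular functions have locally Lipschitz proximal mappings, and an example by Jasper and Wang shows that the converse fails. We determine when it holds. A lower semicontinuous, prox-bounded function on a Hilbert space is prox-regular at a point for a subgradient if and only if one of its proximal mappings is single-valued and continuous around the corresponding point, with the expected value there, and a first-order condition holds. The condition is automatic for amenable and lower-$\mathcal C^1$ functions. We describe all counterexamples. In $\RR^n$, the sets on which the converse can fail are exactly those covered by countably many d.c.\ hypersurfaces, and for semialgebraic functions they have codimension at least two. When every subgradient is tested, the converse holds for all locally Lipschitz functions on $\RR^n$. When every nonzero normal of a closed set in $\RR^n$ is tested, the only obstruction is topological.
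\end{abstract}

\section{Introduction}
Much of second-order variational analysis is built on prox-regularity; see \cite{PR96}, \cite[Chapter 13]{RW} for Euclidean spaces and \cite{BT} for Hilbert spaces. One reason is its effect on the following two objects. Throughout, $H$ is a real Hilbert space and $f:H\to\RR\cup\{+\infty\}$ is proper and lower semicontinuous (lsc).

\begin{definition}
For $\lambda>0$, the Moreau envelope and the proximal mapping of $f$ are
\[
e_\lambda f(z):=\inf_x\Big\{f(x)+\frac{\|x-z\|^2}{2\lambda}\Big\},\qquad
P_\lambda f(z):=\argmin_x\Big\{f(x)+\frac{\|x-z\|^2}{2\lambda}\Big\}.
\]
We call $f$ prox-bounded if $e_\lambda f\not\equiv-\infty$ for some $\lambda$, and write $\lambda_f$ for the supremum of these $\lambda$.
\end{definition}

\begin{fact}\label{f:PR}
\cite[Theorem 4.4]{PR96}, \cite[Proposition 13.37]{RW}, \cite[Section 5]{BT}. Let $f$ be prox-bounded, and prox-regular at $\bar x$ for $\bar v$. For every small $\lambda>0$ we have $P_\lambda f(\bar x+\lambda\bar v)=\bar x$, and around $\bar x+\lambda\bar v$ the mapping $P_\lambda f$ is single-valued and Lipschitz and $e_\lambda f$ is of class $\mathcal C^{1+}$.
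\end{fact}

Rockafellar and Wets \cite[page 618]{RW} offered $|x|(1+\sin\frac1x)$ as a counterexample to the converse. Jasper and Wang \cite{JW} found that its proximal mappings are multivalued arbitrarily near $0$, and that $|x|(m+\sin\frac1x)$ with $m>1$ is a valid counterexample. This leaves open what the conclusion of Fact~\ref{f:PR} does say about $f$, and what must be added to recover prox-regularity. We answer both questions, starting from a weak form of that conclusion.

\begin{definition}\label{d:pc}
We say that $f$ is \emph{prox-continuous} at $\bar x$ for $\bar v$ if, for some $\lambda>0$, the mapping $P_\lambda f$ is single-valued and continuous around $\bar x+\lambda\bar v$ and takes the value $\bar x$ at that point.
\end{definition}

Our main results are the following.
\begin{enumerate}[(A)]
\item A prox-bounded function on $H$ is prox-regular at $\bar x$ for $\bar v$ if and only if it is prox-continuous and subsmooth at $\bar x$ for $\bar v$ (Theorem~\ref{t:main}). Subsmoothness is a first-order condition, unaffected by $\mathcal C^1$ perturbations. It holds for amenable functions, for lower-$\mathcal C^1$ functions, and at regular subgradients of nondegenerate $\mathcal C^1$ compositions with piecewise affine functions. In these classes prox-regularity is therefore \emph{necessary} for the conclusion of Fact~\ref{f:PR}. It is also necessary for tilt stability.
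\item Every prox-continuous function arises by raising a weakly convex function away from an identifiable set (Theorem~\ref{t:class}). A continuous proximal mapping forces prox-regularity exactly when it is open at the reference point (Theorem~\ref{t:open}). In $\RR^n$ we find the exact size of the set of points at which the converse can fail (Theorems~\ref{t:dc} and~\ref{t:sa}).
\item A locally Lipschitz, prox-bounded function on $\RR^n$ is prox-regular at $\bar x$ if and only if it is prox-continuous at $\bar x$ for every subgradient (Corollary~\ref{c:lip}). For closed sets in $\RR^n$ and nonzero normals, the only counterexamples come from removing part of the interior of a prox-regular set (Theorem~\ref{t:sets}).
\end{enumerate}

The closest earlier converses are of two kinds. For sets, Poliquin, Rockafellar and Thibault \cite{PRT} characterized prox-regularity through the projection on a full neighborhood of $\bar x$, which corresponds to $\bar v=0$. For functions on $\RR^n$ and $\lambda<\lambda_f$, single-valuedness of $P_\lambda f$ on the whole space makes $f+\frac1{2\lambda}\|\cdot\|^2$ convex \cite{Wang,CWP}; this rests on the fact that a smooth conjugate forces convexity \cite{Sol}. Theorem~\ref{t:gen} below localizes that fact by Minty's device for variational inequalities. The characterization of variational convexity by Moreau envelopes in \cite{KMP}, and the equivalence of tilt stability with strong metric regularity in \cite{DL13}, take prox-regularity as a hypothesis.

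The paper is arranged as follows. Section~\ref{s:basic} collects definitions and known facts. Section~\ref{s:main} proves (A), Section~\ref{s:all} proves (B), and Section~\ref{s:every} proves (C). Examples along the way show that the hypotheses are needed.

\textbf{Setup and notation:} We write $\BB_\varepsilon(x)$ for an open ball and $\overline\BB$ for the closed unit ball. For a set $C$, the symbols $\iota_C$, $d_C$, $P_C$ and $\bd C$ denote its indicator function, distance function, projection and boundary. The Fenchel conjugate of $g$ is $g^*$, and $N_W$ is the normal cone to a convex set $W$. A function $k$ is $\rho$-weakly convex if $k+\frac\rho2\|\cdot\|^2$ is convex, and weakly convex if this holds for some $\rho\ge0$. It is $\mathcal C^{1+}$ if it has a locally Lipschitz gradient. A singleton is identified with its element.

\section{Basic definitions and preliminaries}\label{s:basic}

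\begin{definition} (subgradients).
Let $f(x)$ be finite. We write $v\in\hat\partial f(x)$, and call $v$ a regular subgradient, if $f(x')\ge f(x)+\ip{v}{x'-x}+o(\|x'-x\|)$. We write $v\in\partial f(x)$ if $(x,v,f(x))$ is a norm limit of triples $(x^\nu,v^\nu,f(x^\nu))$ with $v^\nu\in\hat\partial f(x^\nu)$. For a closed set $C$ put $\hat N_C:=\hat\partial\iota_C$. The $f$-attentive localizations at $(\bar x,\bar v)$ are the sets
\[
G_\eta:=\{(x,v)\mid v\in\partial f(x),\ \|x-\bar x\|<\eta,\ \|v-\bar v\|<\eta,\ |f(x)-f(\bar x)|<\eta\}.
\]
\end{definition}

\begin{definition} (prox-regularity).
The function $f$ is prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are $\eta>0$ and $\rho\ge0$ such that
\[
f(x')\ge f(x)+\ip{v}{x'-x}-\frac\rho2\|x'-x\|^2\quad\text{for all }x'\in\BB_\eta(\bar x),\ (x,v)\in G_\eta .
\]
It is prox-regular at $\bar x$ if this holds for every $\bar v\in\partial f(\bar x)$. A closed set is prox-regular at $\bar x$ if its indicator function is.
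\end{definition}

\begin{definition} (subsmoothness for a subgradient).
The function $f$ is \emph{subsmooth} at $\bar x$ for $\bar v\in\partial f(\bar x)$ if for every $\varepsilon>0$ there is $\eta>0$ such that
\begin{equation}\label{e:sub}
f(x')\ge f(x)+\ip{v}{x'-x}-\varepsilon\|x'-x\|\quad\text{for all }x'\in\BB_\eta(\bar x),\ (x,v)\in G_\eta .
\end{equation}
\end{definition}

This restricts to one subgradient a notion that goes back to Spingarn \cite{Sp} and to Aussel, Daniilidis and Thibault \cite{ADT}. Replacing $\ip v{x'-x}$ by $\ip{\bar v}{x'-x}$ in \eqref{e:sub} gives the same notion. It is implied by prox-regularity, and it is preserved by adding a $\mathcal C^1$ function and by $\mathcal C^1$ changes of variables, with $\bar v$ transformed accordingly. In both definitions it suffices to test regular subgradients, because the inequalities pass to limits.

Note also that $x\in P_\lambda f(x+\lambda v)$ means
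\begin{equation}\label{e:glob}
f(x')\ge f(x)+\ip v{x'-x}-\frac1{2\lambda}\|x'-x\|^2\quad\text{for all }x'\in H.
\end{equation}
Thus prox-continuity at $\bar x$ for $\bar v$ implies that $f$ is prox-bounded and $\bar v\in\hat\partial f(\bar x)$.

\begin{fact}\label{f:osc}\cite[Example 5.23]{RW}.
If $H=\RR^n$ and $0<\lambda<\lambda_f$, then $P_\lambda f$ is outer semicontinuous and locally bounded. Hence it is continuous on every open set on which it is single-valued.
\end{fact}

So in $\RR^n$ prox-continuity is only a uniqueness property. In infinite dimensions continuity has to be required, since a single-valued projection may be discontinuous \cite{Cheb}.

\begin{fact}\label{f:wc} (Moreau's theorem, after completing a square).
Let $k:H\to\RR$ be continuous and $\rho$-weakly convex, and let $\lambda\rho<1$. Then $P_\lambda k=(I+\lambda\partial k)^{-1}$ is single-valued and Lipschitz on $H$, nonexpansive if $\rho=0$, and $e_\lambda k$ is $\mathcal C^{1+}$.
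\end{fact}

\begin{fact}\label{f:PRT}\cite{PRT}.
A closed set $C\subseteq\RR^n$ is prox-regular at $\bar x\in C$ if and only if $P_C$ is single-valued around $\bar x$. On an open subset of $\RR^n\setminus C$ where $P_C$ is single-valued, $d_C$ is $\mathcal C^1$ with $\nabla d_C=(I-P_C)/d_C$.
\end{fact}

A \emph{d.c.\ hypersurface} in $\RR^n$ is a set given, in some linear coordinates $(y,t)\in\RR^{n-1}\times\RR$, by $t=a(y)-b(y)$ with $a$ and $b$ convex and Lipschitz.

\begin{fact}\label{f:Z}\cite{Z}.
The points at which a finite convex function on $\RR^n$ is not differentiable can be covered by countably many d.c.\ hypersurfaces.
\end{fact}

\begin{fact}\label{f:Pu} (Puiseux's theorem with parameters; see \cite{Pa}).
Let $\psi(y,t)$ be a semialgebraic function, defined for $y$ in an open subset of $\RR^{n-1}$ and small $t>0$. For $\bar y$ outside a nowhere dense set, near $(\bar y,0)$ either $\psi\equiv0$ or $\psi(y,t)=t^\alpha u(y,t^{1/p})$, where $\alpha$ is rational, $p\in\NN$, and $u$ is analytic with $u(\bar y,0)\ne0$.
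\end{fact}

\section{Analysis of continuous proximal mappings}\label{s:main}

We first prove two general results on continuous families of minimizers. They apply both to proximal mappings and to tilt stability.

\begin{theorem}\label{t:gen}
Let $g:H\to\RR\cup\{+\infty\}$ be proper and lsc, and let $W\subseteq H$ be nonempty, bounded, closed and convex. Let $M:W\to H$ be continuous, with $M(w)\in\argmin(g-\ip w\cdot)$ for all $w\in W$. Put
\[
h(x):=\sup_{w\in W}\{\ip wx-g^*(w)\}.
\]
Then $h$ is convex and Lipschitz, $h\le g$, and $\varnothing\ne\partial h(x)\subseteq W$ for all $x$. Moreover:
\begin{enumerate}[(a)]
\item If $w\in\partial h(x)$, then $x-M(w)\in N_W(w)$ and $h(x)=g(M(w))+\ip w{x-M(w)}$.
\item For $w\in\inte W$, we have $w\in\partial h(x)$ if and only if $x=M(w)$. In that case $h(x)=g(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $w\in W$, the value $g^*(w)=\ip w{M(w)}-g(M(w))$ is finite and $M(w)\in\partial g^*(w)$. The function $h$ is a supremum of affine minorants of $g$ with slopes in $W$, so it is convex, Lipschitz and at most $g$. Since $h=(g^*+\iota_W)^*$, the nonempty set $\partial h(x)$ consists of the $w\in W$ at which the supremum is attained.

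Let $w\in\partial h(x)$. The formula for $h(x)$ follows. For $u\in W$ and $w_s:=w+s(u-w)$ with $0<s\le1$, maximality gives
\[
s\ip{u-w}{x}\le g^*(w_s)-g^*(w)\le s\ip{u-w}{M(w_s)} .
\]
Divide by $s$ and let $s\downarrow0$ to get $x-M(w)\in N_W(w)$. This proves (a).

If in addition $w\in\inte W$, then (a) gives $x=M(w)$ and $h(x)=g(x)$. Conversely, if $x=M(w)$, then $\ip wx-g^*(w)=g(x)\ge h(x)$, so $w$ attains the supremum.
\end{proof}

The mapping $M$ records only global minimizers. The next theorem says when a stationary point has to be one of them.

\begin{theorem}\label{t:vis}
In Theorem~\ref{t:gen} let $W=\delta\overline\BB$ with $\delta>0$, and put $\bar x:=M(0)$. Let $w\in\hat\partial g(x)$. Suppose that $\varepsilon\ge0$, $\varepsilon+2\|w\|<\delta$, $\eta>2\|x-\bar x\|$, and
\begin{equation}\label{e:ek}
g(x')\ge g(x)-\varepsilon\|x'-x\|\quad\text{for all }x'\in\BB_\eta(\bar x).
\end{equation}
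Then $x=M(w)$.
\end{theorem}

\begin{proof}
We first transfer \eqref{e:ek} to $h$. Let $y\in\BB_{\eta/2}(\bar x)$, take $u\in\partial h(y)$ and put $p:=M(u)$. By Theorem~\ref{t:gen}(a), either $y=p$, or $\|u\|=\delta$ and $y-p$ is a positive multiple of $u$. In both cases
\[
h(y)=g(p)+\delta\|y-p\|.
\]
Since $g(p)\ge g(\bar x)=h(\bar x)$ and $h$ is $\delta$-Lipschitz, we get $\|y-p\|\le\|y-\bar x\|$. Hence $p\in\BB_\eta(\bar x)$, and \eqref{e:ek} gives
\[
h(y)\ge g(x)-\varepsilon\|p-x\|+\delta\|y-p\|\ge g(x)-\varepsilon\|y-x\| .
\]
Taking $y=x$ shows that $h(x)=g(x)$. So $x$ is a local minimizer of the convex function $h+\varepsilon\|\cdot-x\|$, and there is $u_0\in\partial h(x)$ with $\|u_0\|\le\varepsilon$.

For $s>0$ put
\[
x_s:=P_sh(x+sw),\qquad w_s:=w+\frac{x-x_s}{s}\in\partial h(x_s).
\]
As $x=P_sh(x+su_0)$ and $P_sh$ is nonexpansive, $\|x_s-x\|\le s\|w-u_0\|$. Therefore $x_s\to x$ as $s\downarrow0$, and $\|w_s\|\le2\|w\|+\varepsilon<\delta$. By Theorem~\ref{t:gen}(b), $x_s=M(w_s)$ and
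\[
g(x_s)=h(x_s)\le h(x)+\ip{w_s}{x_s-x}=g(x)+\ip w{x_s-x}-\frac{\|x_s-x\|^2}{s}.
\]
Because $w\in\hat\partial g(x)$, this forces $\|x_s-x\|/s\to0$. Thus $w_s\to w$ and $x=\lim M(w_s)=M(w)$.
\end{proof}

\begin{corollary}\label{c:vis}
In Theorem~\ref{t:gen} let $W=\delta\overline\BB$ with $\delta>0$, and suppose that $g$ is subsmooth at $\bar x=M(0)$ for $0$. Then $x=M(w)$ for all $(x,w)$ in some $g$-attentive localization at $(\bar x,0)$.
\end{corollary}

\begin{proof}
Choose $\eta<\delta/4$ such that \eqref{e:ek} holds with $\varepsilon=\delta/2$ for all $(x,w)\in G_\eta$. Theorem~\ref{t:vis} applies to every $(x,w)\in G_{\eta/2}$ with $w\in\hat\partial g(x)$. The other pairs in $G_{\eta/2}$ are limits of these, and $M$ is continuous.
\end{proof}

Now let $f$ be prox-continuous at $\bar x$ for $\bar v$, with parameter $\lambda$. Put
\begin{equation}\label{e:dict}
\begin{gathered}
q(x):=\frac{\|x-\bar x\|^2}{2\lambda}-\ip{\bar v}{x-\bar x},\qquad g:=f+q,\\
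M(w):=P_\lambda f\big(\bar x+\lambda(\bar v+w)\big).
\end{gathered}
\end{equation}
Expanding the square shows that $M(w)=\argmin(g-\ip w\cdot)$. So Theorem~\ref{t:gen} applies with $W=\delta\overline\BB$ for small $\delta$, and $M(0)=\bar x$. A subgradient $v$ of $f$ at $x$ corresponds to the subgradient $w=v+\nabla q(x)$ of $g$, and then $M(w)=P_\lambda f(x+\lambda v)$.

\begin{theorem}\label{t:main}
Let $f$ be prox-bounded and $\bar v\in\partial f(\bar x)$. The following are equivalent.
\begin{enumerate}[(a)]
\item $f$ is prox-regular at $\bar x$ for $\bar v$.
\item $f$ is prox-continuous and subsmooth at $\bar x$ for $\bar v$.
\end{enumerate}
When $H=\RR^n$ they are also equivalent to:
\begin{enumerate}[(a),start=3]
\item $f$ is prox-continuous at $\bar x$ for $\bar v$, and $\Gamma:=\{(x,v,f(x))\mid v\in\partial f(x)\}$ is a topological $n$-manifold around $(\bar x,\bar v,f(\bar x))$.
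\end{enumerate}
Under these conditions, for every $\lambda$ as in Definition~\ref{d:pc} there is $\eta>0$ with
\begin{equation}\label{e:res}
x=P_\lambda f(x+\lambda v)\quad\text{for all }(x,v)\in G_\eta .
\end{equation}
\end{theorem}

\begin{proof}
By Fact~\ref{f:PR}, (a) implies (b). Assume (b) and use \eqref{e:dict}. Then $g$ is subsmooth at $\bar x$ for $0$, and Corollary~\ref{c:vis} gives \eqref{e:res}. By \eqref{e:glob}, property \eqref{e:res} implies (a) with $\rho=1/\lambda$.

For (c), assume prox-continuity and consider
\[
w\mapsto\big(M(w),\ w-\nabla q(M(w)),\ f(M(w))\big),\qquad \|w\|<\delta .
\]
This mapping takes values in $\Gamma$. It is continuous, since $f\circ M=(h-q)\circ M$, and it has the continuous left inverse $(x,v,\alpha)\mapsto v+\nabla q(x)$. Property \eqref{e:res} says exactly that its image is a neighborhood of $(\bar x,\bar v,f(\bar x))$ in $\Gamma$. So \eqref{e:res} implies (c), and (c) implies \eqref{e:res} by invariance of domain.
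\end{proof}

Subsmoothness can be checked from first derivatives alone.

\begin{lemma}\label{l:classes}
Let $H=\RR^n$ and $\bar v\in\hat\partial f(\bar x)$. Then $f$ is subsmooth at $\bar x$ for $\bar v$ in each of the following cases.
\begin{enumerate}[(i)]
\item $f$ is amenable at $\bar x$. That is, $f=\theta\circ F$ near $\bar x$, where $F$ is $\mathcal C^1$, $\theta$ is proper, lsc and convex on $\RR^m$, and no nonzero $y\in N_{\dom\theta}(F(\bar x))$ satisfies $\nabla F(\bar x)^*y=0$.
\item $f$ is lower-$\mathcal C^1$ near $\bar x$.
\item $f=\varphi+\theta\circ F$ near $\bar x$, where $\varphi$ and $F$ are $\mathcal C^1$, $\nabla F(\bar x)$ is surjective, and $\theta$ is a proper function whose epigraph is a finite union of convex polyhedra.
\end{enumerate}
\end{lemma}

\begin{proof}
The arguments for (i) and (ii) are standard. In case (i), for $(x,v)$ near $(\bar x,\bar v)$ with $v\in\partial f(x)$, we have $v=\nabla F(x)^*y$ with $y\in\partial\theta(F(x))$ by \cite[Exercise 10.25]{RW}. These $y$ stay bounded, since otherwise a limit of $y/\|y\|$ would violate the qualification condition. Hence
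\begin{equation}\label{e:am}
f(x')-f(x)\ge\ip y{F(x')-F(x)}=\ip v{x'-x}+o(\|x'-x\|),
\end{equation}
uniformly as $x,x'\to\bar x$. In case (ii), $f$ is locally the maximum of a compact family of $\mathcal C^1$ functions with equicontinuous gradients. Every subgradient is a convex combination of active gradients \cite[Theorem 10.31]{RW}, and \eqref{e:sub} follows from the mean value theorem.

In case (iii), regular subgradients near $\bar x$ have the form $v=\nabla\varphi(x)+\nabla F(x)^*y$ with $y\in\hat\partial\theta(u)$ and $u=F(x)$ \cite[Exercise 10.7]{RW}. Let $(\bar u,\bar y)$ correspond to $(\bar x,\bar v)$. If $(x,v)\in G_\eta$ with $\eta$ small, then $(u,y,\theta(u))$ is close to $(\bar u,\bar y,\theta(\bar u))$. Near $(\bar u,\theta(\bar u))$, the set $\epi\theta$ is the union of those of its polyhedra $Q$ that contain this point, and $(\bar y,-1)$ is normal to each of them there. As $\theta$ is lsc, $\bar u$ is a local minimizer of $\tilde\theta:=\theta-\ip{\bar y}\cdot$.

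Choose such a $Q$ containing $(u,\theta(u))$. Then $(y,-1)\in N_Q(u,\theta(u))$. The polyhedra have finitely many normal cones, all closed, so for small $\eta$ this cone also contains $(\bar y,-1)$. Therefore $\tilde\theta(u)\le\tilde\theta(\bar u)\le\tilde\theta(u')$ for all $u'$ near $\bar u$. It follows that
\begin{align*}
f(x')-f(x)&\ge\varphi(x')-\varphi(x)+\ip{\bar y}{F(x')-F(x)}\\
&=\ip{\bar v}{x'-x}+o(\|x'-x\|).\qedhere
\end{align*}
\end{proof}

Case (iii) needs neither convexity nor continuity of $\theta$. It includes complementarity constraints, cardinality constraints and the $\ell_0$ penalty.

\begin{corollary}
Let $f$ be prox-bounded and of one of the types in Lemma~\ref{l:classes}. Then $f$ is prox-regular at $\bar x$ for $\bar v$ if and only if, for some $\lambda\in(0,\lambda_f)$, the mapping $P_\lambda f$ is single-valued around $\bar x+\lambda\bar v$ with value $\bar x$ at that point.
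\end{corollary}

\begin{proof}
Use Facts~\ref{f:PR} and~\ref{f:osc}, Lemma~\ref{l:classes} and Theorem~\ref{t:main}.
\end{proof}

Following \cite{PR98}, a point $\bar x\in\dom f$ is a tilt-stable local minimizer if, for some $\gamma>0$, the mapping $M(v):=\argmin\{f(x)-\ip vx\mid\|x-\bar x\|\le\gamma\}$ is single-valued and Lipschitz around $0$ with $M(0)=\bar x$.

\begin{corollary}\label{c:tilt}
Let $\bar x$ be a tilt-stable local minimizer of $f$. Then $f$ is prox-regular at $\bar x$ for $0$ if and only if it is subsmooth at $\bar x$ for $0$. In that case $x=M(v)$ for all $(x,v)$ in some localization $G_\eta$. In particular, if $H=\RR^n$ and $f$ is amenable at $\bar x$, then the graph of $(\partial f)^{-1}$ coincides near $(0,\bar x)$ with that of $M$; that is, $\partial f$ is strongly metrically regular there.
\end{corollary}

\begin{proof}
If $f$ is subsmooth, apply Corollary~\ref{c:vis} to $g=f+\iota_{\bar x+\gamma\overline\BB}$. The identity $x=M(v)$ gives the prox-regularity inequality with $\rho=0$. For amenable $f$, inequality \eqref{e:am} with $x'=\bar x$ and lower semicontinuity show that $f(x)\to f(\bar x)$ whenever $(x,v)\to(\bar x,0)$ with $v\in\partial f(x)$. So the restriction on $f(x)$ in $G_\eta$ can be dropped. Finally, $v\in\partial f(M(v))$ for small $v$ by Fermat's rule.
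\end{proof}

Subsmoothness cannot be replaced by Clarke regularity, even for Lipschitz semialgebraic functions.

\begin{example}\label{x:sa}
On $\RR^2$ let
\[
f(s,t):=|t|-r(s,t),\qquad r(s,t):=\frac{8s^2t^2}{3(t^2+3s^4)},\qquad r(0,0):=0 .
\]
Away from the origin $r$ is smooth, with
\[
|r_s|\le\tfrac{16}3|s|,\qquad r_t=\frac{16s^6t}{(t^2+3s^4)^2}.
\]
Thus $r_t$ has the sign of $t$ and $|r_t|\le1$. Also $0\le r\le\frac83s^2$, so $r$ is differentiable at the origin. It follows that $f$ is locally Lipschitz and $\partial f(0)=\hat\partial f(0)=\{0\}\times[-1,1]$. Hence $f$ is Clarke regular everywhere.

Since $t^2+3s^4\ge2\sqrt3\,s^2|t|$, we have $f\ge c|t|$ with $c:=1-4/(3\sqrt3)>0$, and equality holds when $t=0$. So $P_\lambda f(s,t)=(s,0)$ whenever $|t|<c\lambda$, and $f$ is prox-continuous at $0$ for $0$. However, $\nabla f(s,s^2)\to0$ as $s\to0$, while
\[
f(s,0)-f(s,s^2)=-\tfrac13\|(s,0)-(s,s^2)\|.
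\]
Therefore $f$ is not subsmooth, and not prox-regular, at $0$ for $0$.
\end{example}

\section{Description of all counterexamples}\label{s:all}

We now drop subsmoothness. In the terminology of Drusvyatskiy and Lewis \cite{DL14}, condition (b) below says that $f$ agrees with $k$ on an identifiable set of $k$.

\begin{theorem}\label{t:class}
The following are equivalent.
\begin{enumerate}[(a)]
\item $f$ is prox-continuous at $\bar x$ for $\bar v$.
\item There is a continuous, weakly convex $k:H\to\RR$ with $k\le f$ and $\bar v\in\partial k(\bar x)$, such that $f(x)=k(x)$ whenever $v\in\partial k(x)$ and $(x,v)$ is close enough to $(\bar x,\bar v)$.
\item The conclusion of Fact~\ref{f:PR} holds.
\end{enumerate}
If $k$ in (b) is $\rho$-weakly convex and $\lambda\rho<1$, then $P_\lambda f=P_\lambda k$ and $e_\lambda f=e_\lambda k$ around $\bar x+\lambda\bar v$.
\end{theorem}

\begin{proof}
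Under (a), use \eqref{e:dict} and put $k:=h-q$. Theorem~\ref{t:gen}(b) gives (b).

Assume (b) and let $\lambda\rho<1$. For $z$ near $\bar x+\lambda\bar v$, put $x:=P_\lambda k(z)$ and $v:=(z-x)/\lambda$. By Fact~\ref{f:wc}, $v\in\partial k(x)$ and $(x,v)$ is near $(\bar x,\bar v)$. So $f(x)=k(x)$. Since $f\ge k$, we obtain $P_\lambda f(z)=x$ and $e_\lambda f(z)=e_\lambda k(z)$. This proves the last assertion and (c). Clearly (c) implies (a).
\end{proof}

The example in \cite{JW} corresponds to $k=(m-1)|\cdot|$, whose proximal mapping is constant near $0$. The next theorem identifies all proximal mappings that belong to some counterexample.

\begin{theorem}\label{t:open}
Let $P_\lambda f$ be single-valued and continuous around $\bar z=\bar x+\lambda\bar v$, with $P_\lambda f(\bar z)=\bar x$.
\begin{enumerate}[(a)]
\item Suppose that $P_\lambda f$ is open at $\bar z$, that is, it maps every neighborhood of $\bar z$ onto a neighborhood of $\bar x$. Then $f$ is finite and $\lambda^{-1}$-weakly convex near $\bar x$, hence prox-regular at $\bar x$.
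\item Otherwise there is a locally Lipschitz $\tilde f:H\to\RR$, not prox-regular at $\bar x$ for $\bar v$, such that $P_\lambda\tilde f=P_\lambda f$ and $e_\lambda\tilde f=e_\lambda f$ around $\bar z$.
\item When $H=\RR^n$, openness at $\bar z$ is equivalent to $\hat\partial f(\bar x)=\{\bar v\}$, and also to $(P_\lambda f)^{-1}(\bar x)=\{\bar z\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{e:dict}. In case (a), $g=h$ on the neighborhood $M(\BB_\delta(0))$ of $\bar x$, which proves the claim.

In case (b), choose $\delta'\in(0,\delta)$ such that $D:=M(\delta'\overline\BB)$ is not a neighborhood of $\bar x$. By Theorem~\ref{t:gen}(b), $D=\{x\mid\partial h(x)\cap\delta'\overline\BB\ne\varnothing\}$, and this set is closed by weak compactness of the ball. Take distinct points $x^\nu\notin D$ with $x^\nu\to\bar x$, and put
\[
F:=D\cup\{x^\nu\mid\nu\in\NN\},\qquad\tilde g:=h+2\delta\,d_F,\qquad\tilde f:=\tilde g-q .
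\]
For $\|w\|\le\delta'$, the point $M(w)$ is the unique minimizer of $h-\ip w\cdot$, and $\tilde g=h=g$ at that point. As $\tilde g\ge h$, the proximal mappings and the envelopes of $\tilde f$ and $f$ agree around $\bar z$. Each $x^\nu$ is isolated in $F$ and $h$ is $\delta$-Lipschitz, so $x^\nu$ is a local minimizer of $\tilde g$. Thus $0\in\hat\partial\tilde g(x^\nu)$. If $\tilde f$ were prox-regular at $\bar x$ for $\bar v$, then \eqref{e:res} would give $x^\nu=M(0)=\bar x$ for large $\nu$, a contradiction.

For (c), suppose first that $P_\lambda f$ is open at $\bar z$. Given $\varepsilon\in(0,\delta)$, every $x$ near $\bar x$ equals $M(w)$ for some $\|w\|<\varepsilon$, whence $0\le g(x)-g(\bar x)\le\varepsilon\|x-\bar x\|$. So $\hat\partial f(\bar x)=\{\bar v\}$. By \eqref{e:glob}, this implies $(P_\lambda f)^{-1}(\bar x)=\{\bar z\}$. By Theorem~\ref{t:gen}(b), the latter implies that the convex set $\partial h(\bar x)$ is $\{0\}$. In $\RR^n$, the subgradients of $h$ at $x$ then tend to $0$ as $x\to\bar x$, and Theorem~\ref{t:gen}(b) gives openness.
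\end{proof}

The Rockafellar--Wets function has $\hat\partial f(0)=\{0\}$ and is not prox-regular at $0$ for $0$. By Theorem~\ref{t:open} and Fact~\ref{f:osc}, none of its proximal mappings can be single-valued around $0$. This recovers the finding of \cite{JW}, and shows that every counterexample in $\RR^n$ needs more than one regular subgradient.

For $f$ on $\RR^n$, let $E(f)$ be the set of points $x$ such that, for some $v$, the function $f$ is prox-continuous but not prox-regular at $x$ for $v$.

\begin{theorem}\label{t:dc}
A subset of $\RR^n$ is contained in $E(f)$ for some proper lsc $f$ if and only if it can be covered by countably many d.c.\ hypersurfaces. In particular, $E(f)$ always has Hausdorff dimension at most $n-1$.
\end{theorem}

\begin{proof}
Let $\bar x\in E(f)$. By Theorem~\ref{t:class} we may take $\lambda=1/j$ with $j\in\NN$. By Theorem~\ref{t:open}, $\bar x\in P_\lambda f(z)$ for two values of $z$. So, with $g_j:=f+\frac j2\|\cdot\|^2$, the point $\bar x$ minimizes $g_j-\ip u\cdot$ for two values of $u$. If $m\in\NN$ bounds their norms, both are subgradients at $\bar x$ of the finite convex function
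\[
x\mapsto\sup_{\|u\|\le m}\{\ip ux-g_j^*(u)\}.
\]
There are countably many such functions, so Fact~\ref{f:Z} gives the covering.

Conversely, let $S_1,S_2,\dots$ be d.c.\ hypersurfaces, with union $S$. If $S_j$ is given by $t=a(y)-b(y)$, put
\[
c_j(y,t):=\max\{t+b(y),\,a(y)\},\qquad k_j:=4^{-j}\Big(\frac1\pi\arctan c_j-\frac32\Big).
\]
The function $c_j$ is convex and Lipschitz. Hence $k_j$ is weakly convex, and $\partial k_j$ is $\partial c_j$ times a positive continuous factor. The values of $k_j$ lie in $(-2\cdot4^{-j},-4^{-j})$. Since $S$ has measure zero, we can choose a countable set $A_j$, disjoint from $S$, whose set of accumulation points is $S_j$. Then $F_j:=S_j\cup A_j$ is closed. Define $f(x):=k_j(x)$ for the least $j$ with $x\in F_j$, and $f(x):=0$ if there is no such $j$. For $\alpha<0$, the set $\{f\le\alpha\}$ is the union of finitely many closed sets $F_j\cap\{k_j\le\alpha\}$. So $f$ is lsc and bounded.

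Let $\bar x\in S$, and let $j$ be least with $\bar x\in F_j$. Then $\bar x\in S_j$. On some ball $\BB_{2\gamma}(\bar x)$ we have $f=k_j$ on $F_j$, and $f\ge k_j+4^{-j}/2$ off $F_j$. For large $L$, the weakly convex function $k:=k_j-L\,d^2_{\bar x+\gamma\overline\BB}$ therefore lies below $f$ everywhere.

Off $S_j$, every subgradient of $c_j$ has $t$-component $0$ or $1$. At $\bar x$ there is one with $t$-component $1/2$; let $\bar v\in\partial k(\bar x)$ correspond to it. Every pair $(x,v)$ near $(\bar x,\bar v)$ with $v\in\partial k(x)$ then has $x\in S_j$. By Theorem~\ref{t:class}, $f$ is prox-continuous at $\bar x$ for $\bar v$, and for small $\lambda$ the mapping $P_\lambda f$ sends a neighborhood of $\bar x+\lambda\bar v$ into $S_j$.

Take $x^\nu\in A_j$ with $x^\nu\to\bar x$. Then $f(x^\nu)\to f(\bar x)$. Also $\bar v\in\hat\partial f(x^\nu)=\RR^n$ for large $\nu$, because $x^\nu$ is isolated in $F_j$. Since $x^\nu\notin S_j$, property \eqref{e:res} fails. Hence $\bar x\in E(f)$.
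\end{proof}

\begin{theorem}\label{t:sa}
If $f$ is semialgebraic, then $E(f)$ has dimension at most $n-2$; in particular it is empty when $n=1$. The bound is attained for every $n\ge2$.
\end{theorem}

\begin{proof}
Let $Z$ be the set of points $x$ at which $f$ fails to be subsmooth for some $v\in\hat\partial f(x)$. It is semialgebraic, and it contains $E(f)$ by Theorem~\ref{t:main}. Stratify $\RR^n$ into analytic semialgebraic manifolds, compatibly with $Z$, so that on each stratum $f$ is analytic or identically $+\infty$. No open stratum meets $Z$. It suffices to find a point outside $Z$ in every $(n-1)$-dimensional stratum $S\subseteq\dom f$.

Take analytic semialgebraic coordinates $(y,t)$ in which $S=\{t=0\}$ locally. Subtracting $f(y,0)$, we may assume that $f=0$ on $S$. Choose $\bar x\in S$ at which Fact~\ref{f:Pu} applies on each side of $S$ where $f$ is finite. Let $\bar v\in\hat\partial f(\bar x)$. Then $\bar v=(0,b)$ for some $b$; put $f_0:=f-bt$. Call a side \emph{flat} if $f_0$ is $\mathcal C^1$ on it up to $S$, with zero gradient at $\bar x$.

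We claim that on a side that is not flat, $f_0\ge0$ near $\bar x$ and no point of the side occurs in a small localization $G_\eta$. This is clear if $f\equiv+\infty$ there. If $\alpha\le0$ in Fact~\ref{f:Pu}, then $u>0$ by lower semicontinuity, so $f_0$ is bounded below by a positive constant. If $0<\alpha<1$, then $u>0$ because $\bar v$ is a regular subgradient, and $|\partial f_0/\partial t|\to\infty$ as one approaches $\bar x$. In the remaining cases $f_0$ is $\mathcal C^1$ up to $S$. Its derivative into the side at $\bar x$ is nonnegative and nonzero, hence positive. This proves the claim.

Let $\Omega$ be the union of $S$ and the flat sides. Given $\varepsilon>0$, the function $f_0$ is $\varepsilon$-Lipschitz on $\Omega$ near $\bar x$. Let $(x,v)\in G_\eta$, so that $x\in\Omega$. If $x'\notin\Omega$, the segment $[x,x']$ meets $S$ at some $x''$, and $f_0(x')\ge0=f_0(x'')$. Thus $f_0(x')\ge f_0(x)-\varepsilon\|x'-x\|$ for all $x'$ near $\bar x$, and $\bar x\notin Z$.

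For sharpness, regard the function in Example~\ref{x:sa} as a function on $\RR^2\times\RR^{n-2}$.
\end{proof}

\section{Testing every subgradient restores the converse for Lipschitz functions}\label{s:every}

A counterexample concerns one subgradient. We now ask whether a single function can hide its irregularity from all of its subgradients at $\bar x$. The parameter $\lambda$ and the neighborhood in Definition~\ref{d:pc} may depend on the subgradient.

\begin{lemma}\label{l:unif}
Let $K\subseteq\hat\partial f(\bar x)$ be compact, and let $f$ be prox-continuous at $\bar x$ for every $v\in K$. Then, for all small $\lambda>0$, the mapping $P_\lambda f$ is single-valued and continuous on a neighborhood of $\bar x+\lambda K$, and equals $\bar x$ on $\bar x+\lambda K$.
\end{lemma}

\begin{proof}
Fix $\bar v\in K$, use \eqref{e:dict}, and put $k:=h-q$. Let $v\in K$ with $\|v-\bar v\|<\delta/2$. As $\bar x$ minimizes $g$, Theorem~\ref{t:vis} applies with $x=\bar x$, $\varepsilon=0$ and $w=v-\bar v$. It gives $M(w)=\bar x$. By Theorem~\ref{t:gen}(b), condition (b) of Theorem~\ref{t:class} holds for $v$ with the same $k$. By compactness, finitely many functions $k$ serve all $v\in K$. The last assertion of Theorem~\ref{t:class} completes the proof.
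\end{proof}

\begin{theorem}\label{t:every}
Let $H=\RR^n$, and let $\hat\partial f(\bar x)$ be nonempty and bounded. If $f$ is prox-continuous at $\bar x$ for every $v\in\hat\partial f(\bar x)$, then $f$ is finite and weakly convex on a neighborhood of $\bar x$.
\end{theorem}

\begin{proof}
The set $K:=\hat\partial f(\bar x)$ is compact and convex. Take $\lambda$ from Lemma~\ref{l:unif}. For small $\delta>0$, Theorem~\ref{t:gen} applies to
\[
g:=f+\frac1{2\lambda}\|\cdot-\bar x\|^2,\qquad W:=K+\delta\overline\BB,\qquad M(w):=P_\lambda f(\bar x+\lambda w).
\]
Since $M=\bar x$ on $K\subseteq\inte W$, we have $h(\bar x)=g(\bar x)$. Together with $h\le g$, this gives $\partial h(\bar x)\subseteq\hat\partial g(\bar x)=K$. The mapping $\partial h$ is bounded and has closed graph, so $\partial h(x)\subseteq\inte W$ for all $x$ near $\bar x$. For these $x$, Theorem~\ref{t:gen}(b) yields $g(x)=h(x)$.
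\end{proof}

\begin{corollary}\label{c:lip}
Let $f$ be prox-bounded on $\RR^n$ and Lipschitz around $\bar x$. Then $f$ is prox-regular at $\bar x$ if and only if it is prox-continuous at $\bar x$ for every $v\in\partial f(\bar x)$.
\end{corollary}

\begin{proof}
Necessity is Fact~\ref{f:PR}. For sufficiency, $\partial f(\bar x)$ is nonempty and bounded, and it equals $\hat\partial f(\bar x)$ by \eqref{e:glob}. Apply Theorem~\ref{t:every}.
\end{proof}

Both boundedness and finite dimension are needed in Theorem~\ref{t:every}.

\begin{example}
(a) Let $f(x):=\sqrt{|x|}\,(2+\sin\frac1x)$ with $f(0):=0$. Theorem~\ref{t:class}(b) holds at $0$ for every $v\in\RR$, with $k(x)=L|x|-L^3x^2$ and $L>|v|$. But $f'$ has zeros $x^\nu\downarrow0$, and $f(x^\nu)\ge\sqrt{x^\nu}$. So $f$ is not subsmooth at $0$ for $0$.

(b) Let $(e_j)$ be the standard basis of $\ell^2$. Let $F$ be the complement of the union of the punctured balls $\BB_{1/(4j)}(e_j/j)\setminus\{e_j/j\}$, and put $f:=\|\cdot\|+2d_F$. For a unit vector $v$ we have $\ip v{e_j}\to0$, so $F$ contains all small $x\neq0$ with $\|x/\|x\|-v\|<1/2$. Hence $\hat\partial f(0)=\overline\BB$, and Theorem~\ref{t:class}(b) holds with $k=\|\cdot\|$ for every $v\in\overline\BB$. But the points $e_j/j$ are local minimizers with $f(e_j/j)=\|e_j/j\|$. So this Lipschitz function is not subsmooth at $0$ for $0$.
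\end{example}

We turn to indicator functions, whose subdifferentials at boundary points are cones. The normal $v=0$ is settled by Fact~\ref{f:PRT}. Testing only nonzero normals means that $P_C$ is examined only along the normal rays at $\bar x$. The proof below uses the classical closing of a set by balls of a fixed radius.

\begin{theorem}\label{t:sets}
Let $C\subseteq\RR^n$ be closed, and let $\bar x\in C$ with $\hat N_C(\bar x)\ne\{0\}$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\iota_C$ is prox-continuous at $\bar x$ for every nonzero $v\in\hat N_C(\bar x)$.
\item There are a closed set $D\supseteq C$, prox-regular at $\bar x$, and a neighborhood $U$ of $\bar x$, such that $\hat N_D(\bar x)=\hat N_C(\bar x)$ and $U\cap\bd D\subseteq C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b) and let $0\ne v\in\hat N_C(\bar x)$. By Fact~\ref{f:PR}, for small $\lambda$ the projection $P_D$ is single-valued and continuous around $\bar x+\lambda v$, with value $\bar x$ at that point. As $v\ne0$, its nearby values lie in $U\cap\bd D\subseteq C$. So $P_C=P_D$ there, which gives (a).

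Assume (a). Let $K$ be the set of unit vectors in $\hat N_C(\bar x)$, take $\lambda$ from Lemma~\ref{l:unif}, and put
\[
A:=\{c\mid d_C(c)\ge\lambda\},\qquad D:=\{y\mid d_A(y)\ge\lambda\}.
\]
Then $C\subseteq D$ and $\bar x+\lambda K\subseteq A$. The ball $\BB_\lambda(c)$ misses $D$ for every $c\in A$. Hence $K\subseteq\hat N_D(\bar x)$, and so $\hat N_D(\bar x)=\hat N_C(\bar x)$. Also $d_A(\bar x)=\lambda$. If $c\in P_A(\bar x)$, then $\bar x\in P_C(c)$, and therefore $P_A(\bar x)=\bar x+\lambda K$.

Let $y$ be close to $\bar x$, and let $c\in P_A(y)$. Then $d_C(c)=\lambda$, and $c$ is close to $\bar x+\lambda K$. By Fact~\ref{f:PRT}, $d_C$ is $\mathcal C^1$ around $c$, with gradient $(c-p)/\lambda$ at $c$, where $p:=P_C(c)$. The point $c$ minimizes $\|\cdot-y\|$ subject to $d_C\ge\lambda$, so the multiplier rule gives
\[
y=c+\frac{d_A(y)}{\lambda}\,(p-c).
\]
If $y\in\bd D$, then $d_A(y)=\lambda$, so $y=p\in C$. If $y\notin D$, then $y$ lies strictly between $c$ and $p$. Since $\BB_\lambda(c)$ misses $D$ and $p\in D$, we get $P_D(y)=p$. Thus $P_D$ is single-valued around $\bar x$, and $D$ is prox-regular at $\bar x$ by Fact~\ref{f:PRT}.
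\end{proof}

In (b), for open $U$, the set $U\cap(D\setminus C)$ is open and closed in $U\setminus C$. So $D$ arises from $C$ by filling in some components of $U\setminus C$.

\begin{corollary}
Under condition (a) of Theorem~\ref{t:sets}, the set $C$ is prox-regular at $\bar x$ in each of the following cases.
\begin{enumerate}[(i)]
\item $U\setminus C$ is connected for arbitrarily small open neighborhoods $U$ of $\bar x$. This holds when $C$ has zero $(n-1)$-dimensional Hausdorff measure.
\item $C$ is the epigraph of an lsc function and $\bar x$ lies on its graph.
\end{enumerate}
\end{corollary}

\begin{proof}
We show that $C=D$ near $\bar x$, with $D$ as constructed above. In case (i), $U\setminus D$ is nonempty because $\hat N_D(\bar x)\ne\{0\}$. By connectedness, $U\cap(D\setminus C)$ is empty.

In case (ii), let $e$ be the upward unit vector, take $U$ to be a ball, and fix $\varepsilon>0$ with $\bar x-\varepsilon e\in U$. A ball that misses $C$ still misses it after a downward shift. Hence $\bar x-\varepsilon e$ lies on the boundary of a ball $\BB_\lambda(c)$ with $c\in A$, and is not in $\inte D$. It is not in $C$, so it is not in $\bd D$ either. Thus $y-\varepsilon e\in U\setminus D$ for all $y$ near $\bar x$. If such a $y$ lies in $D$, the segment $[y-\varepsilon e,y]$ meets $U\cap\bd D\subseteq C$. Since $C$ is an epigraph, $y\in C$.
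\end{proof}

\begin{example}
In $\RR^2$ let $C:=\{(s,t)\mid|t|=s^2\}$ and $D:=\{(s,t)\mid|t|\le s^2\}$. Both have regular normal cone $\{0\}\times\RR$ at the origin, $\bd D=C$, and $P_D$ is single-valued near the origin. By Theorem~\ref{t:sets}, $\iota_C$ is prox-continuous at the origin for every nonzero regular normal. Yet each point $(s,0)$ with $s\ne0$ small has two nearest points in $C$, so $C$ is not prox-regular there. Hence the passage from $C$ to $D$ in Theorem~\ref{t:sets} cannot be avoided.
\end{example}

\end{document}
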